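# Extended reverse-convex programming: sharp bounds on the number of active sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended reverse-convex programming approximates nonlinear constraints by concave ones and then enumerates active sets. This paper asks how few active sets an outer approximation of accuracy $\epsilon$ can have, for a fixed system of $r$ twice continuously differentiable constraints in $n$ variables, on a box and with variable right-hand sides. For an open dense set of systems, the answer is $\epsilon^{-p/2}$ up to a power of $\log(1/\epsilon)$, where $p$ is the largest number of positive eigenvalues of a Lagrangian Hessian. For $r\ge2$ quadratic equations whose nontrivial combinations all have nonsingular Hessians, and for approximations without auxiliary variables, the exact order is $\epsilon^{-n/4}\log^{r-1}(1/\epsilon)$. Approximating such equations one at a time requires $\Omega(\epsilon^{-3n/8})$ active sets, and covering their solution set to the same accuracy requires $\Omega(\epsilon^{-n/2})$ convex sets.

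## 1 Introduction

Consider the constraint system

$$
\begin{array}{ll}
F_j(y)\le z_j, & j=1,\dots,r_1,\\
F_j(y)= z_j, & j=r_1+1,\dots,r,\\
y\in D=[0,1]^n,
\end{array}\tag{1}
$$

where $F:\mathbb R^n\to\mathbb R^r$ is twice continuously differentiable. The right-hand sides $z$ are variables, as they are in a factored decomposition. A nonlinear program is obtained, for example, by minimizing $z_1$ with the other $z_j$ fixed at zero.

In the extended reverse-convex programming (RCP) method of Bunin [1], such a system is relaxed to finitely many concave inequalities $g_i(x)\le0$. The relaxation is solved as in Ueing [3] and Hillestad and Jacobsen [4]: for each candidate active set $I$, one solves a convex "reverse problem" with constraints $g_i(x)\ge0$, $i\in I$. The case for the method is that the number of these problems scales differently from the number of cells in a spatial partition. The conclusion of [1] suggests multivariate approximations and sums of constraints as improvements. The present paper determines how much such changes can achieve.

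Let $\Lambda=\{\nu\in\mathbb R^r:\nu_j\ge0\text{ for }j\le r_1\}$, let $U$ be the set of unit vectors in $\Lambda$, and write $F_\nu=\nu^TF$. Then

$$
\mathcal S_\epsilon=\{(y,z)\in D\times\mathbb R^r:\ F_\nu(y)-\nu^Tz\le\epsilon\ \text{ for all }\nu\in U\}
$$

is the set of points whose vector of violations has Euclidean norm at most $\epsilon$. In particular, $\mathcal S_0$ is the solution set of (1).

**Definition 1 (RCP approximations).** An *RCP $\epsilon$-approximation* is a finite system of linear equalities and inequalities $g_i(x)\le 0$ in variables $x=(y,z,z_{\rm aux})$, with every $g_i$ concave and continuously differentiable on the whole space. Its feasible set $\mathcal X$ must be bounded in $z_{\rm aux}$, and its projection onto $(y,z)$ must lie between $\mathcal S_0$ and $\mathcal S_\epsilon$. The approximation is *direct* if there are no auxiliary variables $z_{\rm aux}$.

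**Definition 2 (Attainable sets).** An index set $I$, of size at most the number of variables, is *attainable* if some $x\in\mathcal X$ has $g_i(x)=0$ for all $i\in I$. The number of attainable sets is denoted by $N$.

An attainable set passes the feasibility test of [1, Lemma 5] whenever the convex set used in that test contains $\mathcal X$. Conversely, a problem that is regular in the sense of [1] is solved by trying the attainable sets.

Earlier constructions rest on gridding. Following Zangwill [5], Bunin [2] approximates a smooth function by a maximum of concave pieces, by subtracting a convex quadratic and linearizing that quadratic on a grid. With a common grid of spacing about $\sqrt\epsilon$, this leads to order $\epsilon^{-n/2}$ active sets. For a single quadratic function, only the convex directions need a grid. This mirrors Vavasis' treatment of indefinite quadratic programs [6]; see also Pirani [7] on the choice of decomposition. For a system, the same saving is available when all functions to be approximated are strongly concave along a common subspace. An equality rules this out, since both $F_j$ and $-F_j$ must be approximated. Sharp piecewise-linear results for a single product are given by Burlacu, Hager and Hildebrand [8].

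It turns out that no common subspace is needed. Let $p$ and $\bar p$ be the largest numbers of positive and of nonnegative eigenvalues, respectively, of $\nabla^2F_\nu(y)$ over $(y,\nu)\in D\times U$. Section 2 constructs a direct approximation with

$$N=O\big(\epsilon^{-\bar p/2}\log^{n+r-1}(1/\epsilon)\big),$$

and the power of the logarithm drops to $r-1$ for quadratic $F$. Section 3 shows that $N=\Omega(\epsilon^{-p/2})$ with any number of auxiliary variables, and that $p=\bar p$ for an open dense set of systems.

The exact order is found for *nonsingular systems*, meaning those that satisfy:

- **A1.** $F$ is quadratic, $r\ge2$, and all constraints are equalities.
- **A2.** $Q_\nu=\frac12\nabla^2F_\nu$ is nonsingular for every $\nu\ne0$.

Since the unit sphere is connected and $Q_{-\nu}=-Q_\nu$, every such $Q_\nu$ has $n/2$ eigenvalues of each sign. Hence $p=\bar p=n/2$. Complex and quaternion multiplication are examples. The main result, completed in Section 4, is the following.

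> *For a nonsingular system, the least number of attainable sets of a direct RCP $\epsilon$-approximation is $\Theta\big(\epsilon^{-n/4}\log^{r-1}(1/\epsilon)\big)$.*

For these systems, Section 3 also shows that approximating each equality separately forces $N=\Omega(\epsilon^{-3n/8})$, however the multivariate pieces are chosen. Section 5 gives examples.

Two limits of scope should be stated. The lower bounds concern approximations valid for all right-hand sides, before any fathoming based on a particular cost. The upper bound counts convex problems, the measure of effort used in [1], and says nothing about the cost of evaluating the pieces.

Several ideas come from elsewhere. The inertia of $Q_\nu$ over the sphere of multipliers is a standard tool for quadratic systems [9]. Lemma 1 is in the spirit of Fitzpatrick's representation of monotone sets [10], and Lemma 2 of bit-fixing in butterfly networks [11]. The logarithm in the lower bound is analogous to Shannon's bound for switching networks [12]. Lemma 6 is a graph version of Papasoglu's proof [13] of the width inequalities in [14, 15].

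The following notation is used.

- $|\cdot|$ is the Euclidean norm, $\#$ is cardinality, and $Q[v]=v^TQv$.
- $d_A(y)$ is the distance from $y$ to the set $A$.
- $c$, $C$ and all implied constants are positive and depend only on system (1). The accuracy $\epsilon$ is assumed small in terms of that system.
- $H(y,\nu)=\frac12\nabla^2F_\nu(y)$, and $\kappa>0$ bounds $\|H(y,\nu)\|$ for all $y\in\mathbb R^n$ and $|\nu|=1$. If $F$ is not quadratic, this is arranged by a cutoff outside $D$.

## 2 The Aggregated RCP Approximation

The construction starts from the grid approximations of many aggregated constraints $F_\nu(y)\le\nu^Tz$. It then merges large groups of pieces into single concave functions, without changing the feasible set.

### 2.1 Merging Concave Pieces

**Lemma 1 (Merging).** *Let $Q$ be symmetric with $\|Q\|\le\kappa'$, and let $f$ be continuously differentiable with $f-Q[\cdot]$ concave. Let $\eta,\rho>0$ and $K=\kappa'+2\kappa'^2/\eta$. Suppose that $A\subset\mathbb R^n$ is finite and nonempty, and that distinct $a,a'\in A$ satisfy*

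$$Q[a-a']\le-\eta|a-a'|^2,\qquad |a-a'|\ge 8K\rho/\eta .$$

*Then there is a concave, continuously differentiable $\psi:\mathbb R^n\to\mathbb R$ with*

$$f-Kd_A^2\ \le\ \psi\ \le\ f-K\min(d_A,\rho)^2.$$

*Proof.* Put $G=Q[\cdot]-Kd_A^2$. Its concave envelope is $\hat G(y)=\sup\mathbb E\,G(y+W)$, the supremum being over finitely supported random vectors $W$ of mean zero. Clearly $\hat G\ge G$.

Fix $y$ and $W$. Write $y+W=\alpha+\beta$, where $\alpha$ is a point of $A$ nearest to $y+W$. Let $V_\alpha=\mathbb E|\alpha-\mathbb E\alpha|^2$, and define $V_\beta$ likewise. With $\alpha'$ an independent copy of $\alpha$,

$$\mathbb E\,Q[\alpha-\mathbb E\alpha]=\tfrac12\mathbb E\,Q[\alpha-\alpha']\le-\eta V_\alpha .$$

Therefore

$$\mathbb E\,Q[y+W]-Q[y]\le-\eta V_\alpha+2\kappa'\sqrt{V_\alpha V_\beta}+\kappa'V_\beta\le-\tfrac\eta2V_\alpha+KV_\beta .$$

Since $\mathbb E|\beta|^2=V_\beta+|y-\mathbb E\alpha|^2$, it follows that

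$$\mathbb E\,G(y+W)\le Q[y]-\tfrac\eta2V_\alpha-K|y-\mathbb E\alpha|^2.\tag{2}$$

Let $a\in A$ be nearest to $\mathbb E\alpha$, at distance $s$, and put $\sigma=8K\rho/\eta$. Then $V_\alpha\ge s^2$, and

$$V_\alpha+s^2=\mathbb E|\alpha-a|^2\ge\sigma\,\mathbb E|\alpha-a|\ge\sigma s .$$

Hence $\frac\eta2V_\alpha\ge2K\rho s$. The number $\delta=\min(d_A(y),\rho)$ is at most $s+|y-\mathbb E\alpha|$, so $|y-\mathbb E\alpha|^2\ge\delta^2-2\rho s$. Substitution in (2) gives $\hat G(y)\le Q[y]-K\delta^2$.

Finally, $G+(K+\kappa')|\cdot|^2$ is convex. This property passes to each $y\mapsto\mathbb E\,G(y+W)$, and so to $\hat G$. A finite concave function with this property is continuously differentiable. Take $\psi=f-Q[\cdot]+\hat G$. $\square$

### 2.2 Coloring the Grid by Binary Digits

The differences within $A$ must point in directions of concavity, but different directions may be used at different length scales. This freedom allows one subspace to be exchanged for another gradually.

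The digit of $t\in\mathbb R$ in position $l\in\mathbb Z$ is $\lfloor2^{-l}t\rfloor\bmod2$. Fix linear maps $\pi_1,\dots,\pi_k:\mathbb R^n\to\mathbb R^{\bar p}$ with unit rows, and positive integers $R$ and $b$ with $2^b\ge\sqrt n$. Given integer *breakpoints* $0=t_0\le\dots\le t_k=T$ with $T\ge1$, the *color* of $a\in\{0,\dots,2^T\}^n$ consists of

- the residue of $a$ modulo $R$;
- for each $j$, the digits of the coordinates of $\pi_ja$ in positions $t_{j-1}-b,\dots,t_j+b$.

There are at most $R^n2^{\bar p(T+k(2b+1))}$ colors.

**Lemma 2 (Points of equal color).** *If $a\neq a'$ have the same color, then $|a-a'|\ge R$, and some $j$ with $t_{j-1}<t_j$ satisfies $\|\pi_j(a-a')\|_\infty\le2^{-b}|a-a'|$.*

*Proof.* The first claim follows from the residues. Choose $j$ with $t_{j-1}<t_j$ and $2^{t_{j-1}}\le\|a-a'\|_\infty\le2^{t_j}$. Put $l=t_{j-1}-b$ and $l'=t_j+b$.

Corresponding coordinates $t,t'$ of $\pi_ja$ and $\pi_ja'$ differ by at most $2^{l'}$. Thus $\lfloor2^{-l}t\rfloor$ and $\lfloor2^{-l}t'\rfloor$ differ by at most $2^{l'-l}$. They are congruent modulo $2^{l'-l+1}$, so they are equal. Hence $|t-t'|<2^l\le2^{-b}|a-a'|$. $\square$

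### 2.3 The Approximation Theorem

The proof of the next theorem has three parts:

1. Each aggregated constraint receives a coloring whose breakpoints move slowly with $\nu$ and $y$, and each color class is merged into one piece.
2. Only nearby multipliers can be active together.
3. Their colors agree in all but a bounded number of digits, so one piece nearly determines the others.

**Theorem 1 (Upper bound).** *System (1) has a direct RCP $\epsilon$-approximation with $N\le C\epsilon^{-\bar p/2}\log^{n+r-1}(1/\epsilon)$. If $F$ is quadratic, it has one with $N\le C\epsilon^{-\bar p/2}\log^{r-1}(1/\epsilon)$.*

*Proof.* (1) By compactness, there is $\eta>0$ such that the $n-\bar p$ smallest eigenvalues of $H(y,\nu)$ are at most $-4\eta$ throughout $D\times U$. Choose values $H_1,\dots,H_k$ of $H$ on this set, and a Lipschitz partition of unity $\lambda_1,\dots,\lambda_k$ on it, such that

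$$\lambda_j(y,\nu)>0\ \Longrightarrow\ \|H(y,\nu)-H_j\|<\eta .$$

For quadratic $F$, take the $\lambda_j$ independent of $y$. Let the rows of $\pi_j$ be orthonormal eigenvectors for the $\bar p$ largest eigenvalues of $H_j$. Then $H_j[v]\le-4\eta|v|^2+(\kappa+4\eta)|\pi_jv|^2$. Fix $b$ so large that $2^b\ge\sqrt n$ and

$$\|\pi_jv\|_\infty\le2^{-b}|v|\ \Longrightarrow\ H_j[v]\le-3\eta|v|^2.\tag{3}$$

Take $K$ as in Lemma 1 with $\kappa'=\kappa+\eta$, and put $R=\lceil8K\sqrt n/\eta\rceil$. Let $T$ be the least integer with $(2+Kn/2)4^{-T}\le\epsilon$. Set $h=2^{-T}$, $\rho=\sqrt n\,h$ and $\mathcal G=h\mathbb Z^n\cap D$. The multipliers are

$$U_T=\{m/|m|:\ m\in\mathbb Z^r\cap\Lambda,\ \|m\|_\infty=T\}.$$

There are $O(T^{r-1})$ of them, and they are $c/T$-separated.

Divide $D$ into $T^n$ cubical *blocks* of side $1/T$, and assign each grid point to one block containing it. For quadratic $F$, use the single block $D$. For $\nu\in U_T$ and a block $B$ with center $y_B$, color each grid point $a$ of $B$ by the color of $a/h$ for the breakpoints

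$$t_j(B,\nu)=\Big\lfloor T\sum_{i\le j}\lambda_i(y_B,\nu)\Big\rfloor .$$

If $t_{j-1}<t_j$, then $\lambda_j(y_B,\nu)>0$. By Lemma 2 and (3), every color class $A$ therefore satisfies the hypotheses of Lemma 1 with $Q=H(y_B,\nu)+\eta I$.

For quadratic $F$, apply that lemma to $f=F_\nu$. Otherwise, choose a fixed $\rho_0>0$ such that $H(\cdot,\nu)$ varies by at most $\eta$ within distance $2\rho_0$ of any point of $D$, and use

$$f(y)=F_\nu(y)-M\max\big(0,|y-y_B|^2-\rho_0^2\big)^3 .$$

The subtracted term is convex. For a large constant $M$, its Hessian is at least $4\kappa I$ where $|y-y_B|\ge2\rho_0$, so $f-Q[\cdot]$ is concave. For large $T$, the term vanishes within distance $\rho$ of $B$.

In both cases one obtains a concave function $\psi_{\nu,A}$ that equals $F_\nu-Kd_A^2$ where $d_A\le\rho$, and is at most $F_\nu-K\rho^2$ elsewhere. Since $d_{\mathcal G}\le\rho/2$ on $D$,

$$\max_A\psi_{\nu,A}=F_\nu-Kd_{\mathcal G}^2\quad\text{on }D,\tag{4}$$

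the maximum being over the classes of all blocks. It is attained at $y$ only by classes containing a grid point nearest to $y$. The approximation consists of the bounds $0\le y_i\le1$ and the constraints

$$\psi_{\nu,A}(y)-\nu^Tz-h^2\le0\qquad\text{for all }\nu\in U_T\text{ and all its classes }A.\tag{5}$$

(2) Put $u=F(y)-z$. By (4), a point with $y\in D$ is feasible exactly when $\nu^Tu\le h^2+Kd_{\mathcal G}(y)^2$ for all $\nu\in U_T$. In particular, $\mathcal S_0\subseteq\mathcal X$.

Consider a feasible point, and let $u_+$ be $u$ with the negative entries among its first $r_1$ replaced by zero. If $u_+=0$, there is no violation and no constraint (5) is active. Otherwise let $\nu^*=u_+/|u_+|$. Rounding $T\nu^*/\|\nu^*\|_\infty$ and normalizing gives $\nu_0\in U_T$ with $|\nu_0-\nu^*|\le C/T$. Zero entries are preserved, so $\nu_0^Tu=\nu_0^Tu_+$. Thus

$$\tfrac12|u_+|\le\nu_0^Tu\le(1+Kn/4)h^2\le\tfrac12\epsilon,$$

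which proves $\mathcal X\subseteq\mathcal S_\epsilon$. If the constraint $(\nu,A)$ is active, then

$$\nu^Tu_+\ge\nu^Tu=h^2+Kd_{\mathcal G}(y)^2\ge\nu_0^Tu_+ .$$

Hence $|\nu-\nu^*|\le|\nu_0-\nu^*|$, and so $|\nu-\nu_0|\le C/T$.

(3) Let $a+he$, $e\in\{0,1\}^n$, be the vertices of a grid cell containing $y$. Let $\mathcal I(\nu_0,a)$ consist of the bounds and of those constraints $(\nu,A)$ for which $|\nu-\nu_0|\le C/T$ and $A$ contains one of these vertices. This set has bounded size and contains every active constraint. It remains to count the distinct sets $\mathcal I(\nu_0,a)$.

There are $O(T^{r-1})$ choices of $\nu_0$. There are $O(T^n)$ choices for the list of blocks of the vertices, and only one in the quadratic case. Fix these choices, and let $t_j$ be the breakpoints for $\nu_0$ and the block of $a$. Since the $\lambda_j$ are Lipschitz, all other breakpoints involved differ from the $t_j$ by at most a constant integer $\Delta$.

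The set $\mathcal I(\nu_0,a)$ is then determined by $a/h$ modulo $R$ and by the digits of the vectors $\pi_j(a/h+e)$ in positions $t_{j-1}-b-\Delta,\dots,t_j+b+\Delta$. For $e=0$, these data take $O(2^{\bar pT})$ values. Given them, each coordinate of each $\pi_j(a/h+e)$ has at most two possible digit strings, because $\lfloor t+t'\rfloor-\lfloor t\rfloor-\lfloor t'\rfloor\in\{0,1\}$. Since $2^T=O(\epsilon^{-1/2})$, both bounds follow. $\square$

Additional linear equalities create no attainable sets, and each additional concave inequality at most doubles their number. Theorem 1 therefore also bounds the enumeration for regular programs built on this approximation.

## 3 Lower Bounds on the Enumeration

### 3.1 Arbitrary Approximations

The first bound combines the reverse problem of [3, 4] with a packing argument.

**Theorem 2 (The exponent).** *Every RCP $\epsilon$-approximation of (1), with any number of auxiliary variables, has $N\ge c\,\epsilon^{-p/2}$. Moreover, $p=\bar p$ on an open dense set of maps $F$, both in $C^2(D)$ and among quadratic maps.*

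*Proof.* The bound is trivial if $p=0$. Otherwise, since positivity of eigenvalues is an open condition, one can choose $\nu\in U$ with $\nu_j>0$ for $j\le r_1$, and a closed $p$-dimensional ball $P\subset D$ on which $F_\nu$ is strongly convex. For $a$ in the concentric ball of half the radius, put

$$\ell_a(x)=\nu^Tz-F_\nu(a)-\nabla F_\nu(a)^T(y-a).$$

On $\{x\in\mathcal X:y\in P\}$,

$$\ell_a(x)\ge c|y-a|^2-\epsilon.\tag{6}$$

The part of this set where $\ell_a\le0$ is compact. It is nonempty, since it contains a point above $(a,F(a))$. Let $x_a$ be a minimizer of $\ell_a$ there. By (6), its $y$-component lies in the relative interior of $P$.

Let $\mathcal E$ be the affine space given by the linear equalities and by $y\in\operatorname{aff}P$. Linearizing the $g_i$ at $x_a$ gives a polyhedron in $\mathcal E$ that contains $x_a$ and, by concavity, lies in $\mathcal X$. So $x_a$ minimizes $\ell_a$ on that polyhedron. Linear programming duality and Carathéodory's theorem give an attainable set $I_a$, active at $x_a$, and multipliers $\mu_i\ge0$ such that $\ell_a+\sum_{i\in I_a}\mu_ig_i$ is stationary on $\mathcal E$ at $x_a$. This function is concave, so $x_a$ maximizes it on $\mathcal E$.

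If $I_{a'}=I_a$, it follows that $\ell_a(x_{a'})\le\ell_a(x_a)\le0$. By (6), the $y$-component of $x_{a'}$ is within $C\sqrt\epsilon$ of both $a$ and $a'$. A sufficiently separated set of $c\,\epsilon^{-p/2}$ points $a$ therefore yields distinct sets $I_a$.

For the last claim, small perturbations of $F$ can neither decrease $p$ nor increase $\bar p$. Since $p\le\bar p$, the set where they agree is open. If $\bar p(F)$ is attained with multiplier $\nu$, then $\tilde F=F+\mu|y|^2\nu$ satisfies $p(\tilde F)\ge\bar p(F)\ge\bar p(\tilde F)$ for small $\mu>0$. This proves density. $\square$

### 3.2 Approximating One Equality at a Time

Call an approximation of a nonsingular system *separate* if, apart from $y\in D$, it has the form

$$P_j^+(y)\le z_j,\qquad P_j^-(y)\le -z_j,\qquad j=1,\dots,r .$$

Here each $P_j^\pm$ is a maximum of finitely many concave functions of all $n$ variables, each piece giving one constraint. Necessarily $\pm F_j-\epsilon\le P_j^\pm\le\pm F_j$ on $D$. This is the scheme of [1] with arbitrary multivariate pieces. Write $Q_j=\frac12\nabla^2F_j$.

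**Lemma 3 (Nearly null sets).** *If $Q$ is nonsingular and $|Q[y-y']|\le4\epsilon$ for all $y,y'\in E\subseteq D$, then $E$ lies in a set of volume $O(\epsilon^{n/2})$, with a constant depending on $Q$.*

*Proof.* Assume $E$ is nonempty and closed. Choose $y_0,\dots,y_n\in E$ maximizing $|\det M|$, where $M$ has columns $y_i-y_0$. By polarization, the entries of $M^TQM$ are at most $6\epsilon$ in absolute value, so $|\det M|=O(\epsilon^{n/2})$. If $\det M=0$, then $E$ lies in a hyperplane. Otherwise Cramer's rule gives $E\subseteq y_0+M[-1,1]^n$. $\square$

**Theorem 3 (Separate approximations and convex covers).** *For a nonsingular system:*

*(i) every separate RCP $\epsilon$-approximation has $N\ge c\,\epsilon^{-3n/8}$;*

*(ii) every cover of $\mathcal S_0$ by convex subsets of $\mathcal S_\epsilon$ has at least $c\,\epsilon^{-n/2}$ members.*

*Proof.* (i) If one piece of $P_j^\pm$ is maximal at both $y$ and $y'$, concavity at the midpoint gives

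$$\pm Q_j[y-y']\le4\epsilon.\tag{7}$$

Let $\alpha(y)$, $\beta(y)$ and $\gamma(y)$ index the first maximal pieces of $P_1^+$, $P_2^+$ and $P_1^-$. The feasible $z$ above $y$ form a nonempty box. Its corners show that $\{\alpha(y),\beta(y)\}$ and $\{\gamma(y),\beta(y)\}$ are attainable.

Let $\mu_i$ be the volume of $\{\beta=i\}$. By (7), the slices of this set parallel to the positive eigenspace of $Q_2$ have diameter $O(\sqrt\epsilon)$. Hence $\mu_i\le C\epsilon^{n/4}$. By (7) and Lemma 3, each level set of $(\alpha,\gamma)$ has volume at most $C\epsilon^{n/2}$.

If $\alpha$ and $\gamma$ take $a_i$ and $a_i'$ values on $\{\beta=i\}$, then $a_ia_i'\ge c\mu_i\epsilon^{-n/2}$. Consequently,

$$N\ge\sum_i(a_i+a_i')\ge c\,\epsilon^{-n/4}\sum_i\sqrt{\mu_i}\ge c\,\epsilon^{-3n/8}\sum_i\mu_i=c\,\epsilon^{-3n/8}.$$

(ii) This is the usual midpoint argument (compare [16]). If one member contains $(y,F(y))$ and $(y',F(y'))$, then $|Q_1[y-y']|\le4\epsilon$. Apply Lemma 3. $\square$

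## 4 The Logarithmic Factor

Fix a nonsingular system and a direct RCP $\epsilon$-approximation, and put $h=\sqrt\epsilon$. The approximation has no nontrivial linear equality, because $\mathcal S_0$ lies in no hyperplane. Nothing is assumed about how the $g_i$ depend on $z$. Define

$$\mathcal K_i=\{(y,z)\in D\times\mathbb R^r:g_i(y,z)>0\},$$

$$E_i=\{y\in D:\ (y,z)\in\overline{\mathcal K_i}\text{ for some }z\text{ with }|z-F(y)|\le\epsilon\}.$$

The set $\mathcal K_i$ is convex and disjoint from $\mathcal S_0$, and $E_i$ is compact.

### 4.1 Normals of a Concave Constraint

A *normal pair* of constraint $i$ at $y\in E_i$ is a pair $(\nu,\xi)$ with $|\nu|=1$ and $|\xi|\le2\sqrt\kappa\,h$ such that

$$\nu^T\big(z'-F(y)-F'(y)(y'-y)\big)\le\xi^T(y'-y)\qquad\text{for all }(y',z')\in\overline{\mathcal K_i}.$$

This inequality has two consequences:

$$Q_\nu[y'-y]-\xi^T(y'-y)\le\epsilon\qquad\text{for all }y'\in E_i,\tag{8}$$

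$$\nu^Tu<0\qquad\text{whenever }g_i(y,F(y)+u)>0.\tag{9}$$

The inequality in (9) is strict because the set of such $u$ is open.

**Lemma 4 (Existence of normal pairs).** *Constraint $i$ has a normal pair at every $y\in E_i$.*

*Proof.* Use the affine coordinates $v=y'-y$ and $u=z'-F(y)-F'(y)v$. The graph of $F$ becomes $u=q(v)$, where $q$ is a quadratic map with $|q(v)|\le\kappa|v|^2$.

Suppose that $\mathcal K_i$ meets the open convex set $O_\nu=\{\nu^Tu>\kappa|v|^2\}$ for every unit vector $\nu$. A point of $O_\nu$ also lies in $O_{\nu'}$ for nearby $\nu'$. A partition of unity therefore gives a continuous map

$$\nu\mapsto(v(\nu),u(\nu))\in\mathcal K_i\cap O_\nu$$

on the unit sphere. By convexity, it extends to a continuous map from the unit ball into $\mathcal K_i$. On the sphere, $\nu^T(u-q(v))>0$. By Brouwer's theorem, $u-q(v)$ vanishes somewhere in the ball. Then $\mathcal K_i$ meets $\mathcal S_0$, a contradiction.

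Hence some $O_\nu$ can be separated from $\mathcal K_i$. A nonzero linear functional bounded below on $O_\nu$ is a positive multiple of $\nu^Tu-\xi^Tv$ for some $\xi$, and the latter has infimum $-|\xi|^2/(4\kappa)$ on $O_\nu$. Thus

$$\nu^Tu-\xi^Tv\le-|\xi|^2/(4\kappa)\quad\text{on }\overline{\mathcal K_i}.$$

This set contains a point with $v=0$ and $|u|\le\epsilon$, so $|\xi|^2\le4\kappa\epsilon$. $\square$

For a tuple $J=(i_0,\dots,i_r)$, with repetitions allowed, let $E_J$ be the set of $y\in\bigcap_sE_{i_s}$ at which the constraints $i_s$ have normal pairs $(\nu_s,\xi_s)$ with $0\in\operatorname{conv}\{\nu_0,\dots,\nu_r\}$. This set is compact. The next lemma shows that its volume falls below the bound for a single constraint by a power of $\epsilon$.

**Lemma 5 (Volume bounds).** *$\operatorname{vol}E_i\le C\epsilon^{n/4}$ and $\operatorname{vol}E_J\le C\epsilon^{n/4+1/10}$.*

*Proof.* Tile $\mathbb R^n$ by cubes of side $h$. Cover the unit sphere by finitely many caps, each with an orthogonal projection $\Pi$ of rank $n/2$ such that $Q_\nu[v]\ge c|v|^2-C|\Pi v|^2$ for all $\nu$ in the cap. If $y,y'\in E_i$ and a normal pair at $y$ has $\nu$ in this cap, then (8) gives

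$$|y'-y|\le C\big(|\Pi(y'-y)|+h\big).$$

The set $\Pi D$ is covered by $O(h^{-n/2})$ sets of diameter $h$. Hence $E_i$ meets $O(h^{-n/2})$ cubes, which proves the first bound.

For each $y\in E_J$, fix normal pairs and convex weights $\lambda_s$ with $\sum_s\lambda_s\nu_s=0$. Put $\bar\xi_y=\sum_s\lambda_s\xi_s$. The functions $Q_{\nu_s}[v]-\xi_s^Tv$ are at most $\epsilon$ on $E_J-y$, and their weighted sum is $-\bar\xi_y^Tv$. Let $q_y$ be one of them with weight at least $1/(r+1)$. For $v\in E_J-y$, it follows that

$$\bar\xi_y^Tv\ge-\epsilon,\qquad-(r+1)(\epsilon+\bar\xi_y^Tv)\le q_y(v)\le\epsilon.\tag{10}$$

Put $\tau=h^{1/5}$. Call $y'\in E_J$ *ordinary* if some $y\in E_J$ satisfies

$$|\bar\xi_y-\bar\xi_{y'}|\le\tau h,\qquad R:=|y-y'|\ge h/\tau .$$

In that case, the first inequality of (10), applied at $y'$, gives $\bar\xi_y^T(y'-y)\le\epsilon+\tau hR$. Since $\epsilon\le\tau hR$ and $|\bar\xi_y|\le Ch$, every $y''\in E_J$ in the same cube as $y'$ satisfies $\bar\xi_y^T(y''-y)\le C\tau hR$. By (10),

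$$|q_y(y''-y)|\le C\tau hR.$$

By A2, the gradient of $q_y(\cdot-y)$ has norm at least $cR$ at $y'$, and it varies by $O(h)$ across the cube. One partial derivative therefore has absolute value at least $cR$ throughout the cube. By Fubini's theorem, $E_J$ has volume at most $C\tau h^n$ in any cube that contains an ordinary point.

Now divide the ball $|\xi|\le2\sqrt\kappa\,h$ into $O(\tau^{-n})$ parts of diameter at most $\tau h$. Non-ordinary points $y$ whose vectors $\bar\xi_y$ lie in the same part are within $h/\tau$ of each other. All non-ordinary points thus lie in a set of volume $O(\tau^{-2n}h^n)$. Since $n\ge2$,

$$\operatorname{vol}E_J\le C\big(\tau h^{n/2}+\tau^{-2n}h^n\big)\le Ch^{n/2+1/5}.\qquad\square$$

### 4.2 Coloring a Graph of Small Weight

Consider a finite graph with positive vertex weights $w_j$. The length of a walk is the total weight of its vertices, omitting the last one. Let $\ell(i,j)$ be the least length of a walk from $i$ to $j$, and let $\mathcal B(i,L)=\{j:\ell(i,j)\le L\}$ be the ball of radius $L$. Components of a vertex set are those of the subgraph it induces. Put $c_k=2^{-k(k+1)/2}$.

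**Lemma 6 (Width of a weighted graph, after [13]).** *Let $k\ge0$ be an integer and $L>0$. Suppose that a vertex set $S$ satisfies*

$$\sum_{j\in S\cap\mathcal B(i,L)}w_j^k<c_kL^k\quad\text{for every vertex }i.$$

*Then $S$ can be colored with $k$ colors so that each component of each color class lies in a ball of radius $L$.*

*Proof.* For $k=0$, the hypothesis forces $S=\varnothing$. Let $k\ge1$. Call $S'\subseteq S$ *separating* if every component of $S\setminus S'$ lies in a ball of radius $L$. The set $S$ itself is separating. Choose a separating $S'$ that minimizes $\sum_{j\in S'}w_j^{k-1}$.

Fix a vertex $i$, and put $\Sigma_t=\{j\in S:\ell(i,j)\le t<\ell(i,j)+w_j\}$. Each $j$ belongs to $\Sigma_t$ for an interval of $t$ of length at most $w_j$. Averaging gives $t\in[L/2,L]$ with

$$\sum_{j\in\Sigma_t}w_j^{k-1}<2c_kL^{k-1}=c_{k-1}(L/2)^{k-1}.$$

Let $S''=(S'\setminus\mathcal B(i,t))\cup\Sigma_t$. A vertex of $S\setminus S''$ that lies in $\mathcal B(i,t)$ has all its neighbors in $\mathcal B(i,t)$. So each component of $S\setminus S''$ lies either in this ball or in a component of $S\setminus S'$. Hence $S''$ is separating, and minimality gives

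$$\sum_{j\in S'\cap\mathcal B(i,L/2)}w_j^{k-1}\le\sum_{j\in\Sigma_t}w_j^{k-1}<c_{k-1}(L/2)^{k-1}.$$

By induction, color $S'$ with $k-1$ colors. Give $S\setminus S'$ the last color. $\square$

### 4.3 The Sharp Bound

The argument may be outlined as follows:

1. In the graph of attainable pairs, suitably weighted, balls of radius a small multiple of $\log(1/\epsilon)$ contain few constraints. For most $y$, the normals from any such ball therefore lie in an open half-space.
2. The constraints above $y$ enclose $F(y)$. By Lemma 6, this forces their weights to have a large $(r-1)$st power sum.
3. Each constraint contributes only on a set of volume $O(\epsilon^{n/4})$.

Borsuk's separation criterion is used in the following form [17, Ch. XVII]: if $Z\subset\mathbb R^r\setminus\{0\}$ is compact and $0$ lies in a bounded component of $\mathbb R^r\setminus Z$, then $u\mapsto u/|u|$ is not null-homotopic as a map from $Z$ to the unit sphere.

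**Theorem 4 (Exact order for nonsingular systems).** *Every direct RCP $\epsilon$-approximation of a nonsingular system satisfies*

$$N\ge c\,\epsilon^{-n/4}\log^{r-1}(1/\epsilon),$$

*even if only attainable sets of one or two constraints are counted. This order is attained by the approximation of Theorem 1.*

*Proof.* (1) Form the graph whose vertex set $V$ consists of the attainable singletons and whose edges are the attainable pairs. Let $N_2\le N$ be its total number of vertices and edges. Give a vertex $j$ of degree $d_j$ the weight $w_j=\ln(2+2d_j)$.

Since $d_je^{-w_j}\le\frac12$, the sum of $e^{-\text{length}}$ over the $m$-step walks from a given vertex is at most $2^{-m}$. Summing over $m$ shows that $\#\mathcal B(i,L)\le2e^L$ for all $L$. Set

$$L=\frac{\ln(1/\epsilon)}{40(r+1)} .$$

At most $N_2(2e^{2L})^{r+1}=2^{r+1}N_2\,\epsilon^{-1/20}$ tuples $J$ lie in a ball of radius $2L$. By Lemma 5, the union $E$ of their sets $E_J$ satisfies

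$$\operatorname{vol}E\le CN_2\,\epsilon^{n/4+1/20}.$$

If $\operatorname{vol}E>\frac12$, the required bound follows. Assume therefore that $\operatorname{vol}E\le\frac12$.

(2) Fix $y\in D\setminus E$. Let $V_y$ be the set of $j$ for which $\overline{\mathcal K_j}$ contains a point $(y,z)\in\mathcal X$. Such a $j$ belongs to $V$ and has $y\in E_j$. Fix a normal pair $(\nu_j,\xi_j)$ at $y$ for each $j\in V_y$. The claim is that

$$\sum_{j\in V_y}w_j^{r-1}\ge c_{r-1}L^{r-1}.\tag{11}$$

Suppose not. Then $w_j<L$ on $V_y$, and Lemma 6 colors $V_y$ with $r-1$ colors. Call the components of the color classes *clusters*. A cluster $\mathcal C$, together with its neighbors in $V_y$, lies in a ball of radius $2L$. Since $y\notin E$, Carathéodory's theorem shows that $0$ is not in the convex hull of the corresponding $\nu_j$. Choose $u_{\mathcal C}\in\mathbb R^r$ with

$$\nu_j^Tu_{\mathcal C}<0\quad\text{for every }j\in V_y\text{ in or adjacent to }\mathcal C.\tag{12}$$

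Put $\gamma(u)=\max_ig_i(y,F(y)+u)$. Then $\gamma(0)\le0$, while $\gamma>0$ on the sphere $|u|=2\epsilon$. For small $\delta>0$, the origin therefore lies in a bounded component of the complement of the compact set

$$Z=\{u:|u|\le2\epsilon,\ \gamma(u)=\delta\}.$$

This set is the union of the compact sets $Z_j=\{u\in Z:g_j(y,F(y)+u)=\delta\}$.

If $Z_i\cap Z_j\ne\varnothing$ for arbitrarily small $\delta$, a limit point gives a point of $\mathcal X\cap\overline{\mathcal K_i}\cap\overline{\mathcal K_j}$ above $y$. So $\delta$ can be fixed such that

$$Z_i\cap Z_j\ne\varnothing\ \Longrightarrow\ i,j\in V_y\text{, and they are equal or adjacent.}\tag{13}$$

Let $Z_{\mathcal C}=\bigcup_{j\in\mathcal C}Z_j$. Choose $\zeta>0$ smaller than half the distance between any two disjoint nonempty sets $Z_i$, $Z_j$. Define on $Z$ the continuous map

$$\phi(u)=\sum_{\mathcal C:\,Z_{\mathcal C}\ne\varnothing}\max\big(0,\ \zeta-d_{Z_{\mathcal C}}(u)\big)\,u_{\mathcal C}.$$

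Let $u\in Z_j$. The cluster of $j$ contributes to the sum. By (13), every contributing cluster contains $j$ or a neighbor of $j$. Thus $\nu_j^T\phi(u)<0$ by (12), while $\nu_j^Tu<0$ by (9). The segment from $u$ to $\phi(u)$ avoids the origin, so $u/|u|$ and $\phi/|\phi|$ are homotopic on $Z$.

Two different clusters contributing at the same point contain adjacent vertices, again by (13). They therefore have different colors, and at most $r-1$ clusters contribute at any point. Hence $\phi(Z)$ lies in finitely many proper subspaces of $\mathbb R^r$. The map $\phi/|\phi|$ then omits a point of the sphere and is null-homotopic. This contradicts Borsuk's criterion and proves (11).

(3) By (11), the function $\sum_{j\in V}w_j^{r-1}\mathbf 1_{E_j}$ is at least $c_{r-1}L^{r-1}$ on $D\setminus E$. Integration and Lemma 5 give

$$\tfrac12c_{r-1}L^{r-1}\le C\epsilon^{n/4}\sum_{j\in V}w_j^{r-1}\le C\epsilon^{n/4}\sum_{j\in V}(1+d_j)\le C\epsilon^{n/4}N_2 .$$

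This is the lower bound. The upper bound is Theorem 1 with $\bar p=n/2$. $\square$

## 5 Illustrative Examples

*Example 1 (The complex square, and sharpness of Theorem 3)*

Let $F(y)=(y_1^2-y_2^2,\ 2y_1y_2)$, with both constraints equalities. The procedure of [1, Section 2.4] replaces the convex squares by piecewise-linear functions. This puts grids on $y_1$ and on $y_1+y_2$, among others, and creates order $\epsilon^{-1}$ attainable pairs. By Theorem 4, the optimal order for direct approximations is $\epsilon^{-1/2}\log(1/\epsilon)$.

The best separate approximation lies between these two, at exactly the order $\epsilon^{-3/4}$ of Theorem 3(i). To construct it, denote $F_1,F_2,-F_1,-F_2$ by $f_0,\dots,f_3$, with indices modulo 4. At a point $v$ with polar angle $\vartheta$,

$$f_k(v)=|v|^2\cos(2\vartheta-k\pi/2).$$

On the line $\vartheta=k\pi/4+5\pi/8$, both $f_k$ and $f_{k+1}$ equal $-|v|^2/\sqrt2$. Let $\omega_k$ be a unit linear form vanishing on that line.

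Take $T$ even and $h=2^{-T}$, with $h^2$ a small constant multiple of $\epsilon$ up to a bounded factor. Use the breakpoints $(0,T/2,T)$, and color the grid for $f_0,f_1,f_2,f_3$ with

$$(\pi_1,\pi_2)=(\omega_0,\omega_3),\quad(\omega_0,\omega_1),\quad(\omega_2,\omega_1),\quad(\omega_2,\omega_3),$$

respectively. For large constants $b$ and $R$, Lemmas 1 and 2 apply with $\eta=\frac12$. They express $f_k-Kd_{\mathcal G}^2-h^2$ on $D$ as a maximum of concave pieces, one per color.

These underapproximations are strict, so pieces for $f_k$ and $f_{k+2}$ are never active together. The colors for $f_k$ and $f_{k+1}$ share one of their two digit strings, and so have $3T/2+O(1)$ digits between them. Counting as in part (3) of the proof of Theorem 1 gives $N=O(2^{3T/2})=O(\epsilon^{-3/4})$.

*Example 2 (Products, and any number of equations)*

Let $z=ab$, where $a$ and $b$ are complex numbers or quaternions. For $\nu\ne0$, the bilinear form $\nu^T(ab)$ is nondegenerate, so these systems are nonsingular. Table 1 collects the results. The upper bounds in its last column come from the convex hulls of the graph over cubes of side $c\sqrt\epsilon$.

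**Table 1.** Least number of attainable sets and least size of a convex cover, with $\mathcal L=\log(1/\epsilon)$.

| System | $n$ | $r$ | Direct RCP | Separate RCP | Convex cover |
|---|---|---|---|---|---|
| Complex square | 2 | 2 | $\Theta(\epsilon^{-1/2}\mathcal L)$ | $\Theta(\epsilon^{-3/4})$ | $\Theta(\epsilon^{-1})$ |
| Complex product | 4 | 2 | $\Theta(\epsilon^{-1}\mathcal L)$ | $\Omega(\epsilon^{-3/2})$ | $\Theta(\epsilon^{-2})$ |
| Quaternion product | 8 | 4 | $\Theta(\epsilon^{-2}\mathcal L^3)$ | $\Omega(\epsilon^{-3})$ | $\Theta(\epsilon^{-4})$ |

Nonsingular systems exist for every $r\ge2$, by the standard Clifford construction. Start with the $1\times1$ matrix $Q_1=1$. Repeatedly replace each $Q_j$ by $\operatorname{diag}(Q_j,-Q_j)$ and append $\begin{pmatrix}0&I\\I&0\end{pmatrix}$. The resulting matrices satisfy $Q_\nu^2=|\nu|^2I$. Since A2 is an open condition, the logarithmic factor in the quadratic case of Theorem 1 is necessary for direct approximations on an open set of quadratic systems, for every $r\geq2$ and $n=2^{r-1}$.

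## 6 Concluding Remarks

For an open dense set of smooth systems, the best possible exponent of the enumeration in extended RCP is set by the inertia of the Lagrangian Hessians, and auxiliary variables cannot lower it. For nonsingular systems, the least number of active sets of a direct approximation is the square root of the least size of a convex cover, times $\log^{r-1}(1/\epsilon)$, up to constant factors. Multivariate pieces alone cannot reach this order: constraints that combine several equalities are necessary.

Three questions remain open. The first is whether auxiliary variables can reduce the logarithmic factor. The second is the exponent when $p<\bar p$, which occurs for sparse systems such as $z=(y_1y_2,\,y_1y_3)$. The third is practical. A piece in Theorem 1 is a concave envelope built from many grid points, so fewer convex problems need not mean less arithmetic. It is not known whether the same count can be reached with pieces that are cheap to evaluate.
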